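# Chaotic convergence of a non-gradient CQ iteration for linear multiple-set split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dang and Xue solve the multiple-set split feasibility problem along a direction that is not a gradient. We study their algorithm with linear inequality constraints and constant parameters. On consistent problems it converges linearly, and the limit is a locally Hölder function of the starting point. For every admissible step size and relaxation parameter, we construct problems on which the natural refinements of these facts fail. On a suitable strictly feasible problem, the normalized error follows any given continuous vector field on a compact set, to any prescribed accuracy. In particular, there is a strictly feasible problem in $\mathbb R^{11}$ on which the normalized error has positive entropy and some orbits have no asymptotic rate. For every $\theta>0$, there is a consistent problem in $\mathbb R^{10}$ whose limit is not $\theta$-Hölder in the starting point. By contrast, the simultaneous CQ algorithm with the same step size has an asymptotic rate on every consistent linear problem, and its limit is nonexpansive in the starting point.

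**MSC:** 47J25; 65K10; 37N40

**Keywords:** multiple-set split feasibility problem; linear inequalities; asymptotic rate; chaos; Hölder continuity

## 1 Introduction

Consider finitely many closed convex sets $C_i\subseteq\mathbb R^N$ and $Q_j\subseteq\mathbb R^M$, and an $M\times N$ matrix $A$. The multiple-set split feasibility problem (MSSFP) asks for a point of

$$\Gamma=\Big\{x\in\bigcap_iC_i:\ Ax\in\bigcap_jQ_j\Big\}.\tag{1.1}$$

Censor *et al.* [1] introduced it as a model for radiation therapy planning. It extends the two-set problem of [2], whose standard solver is the CQ algorithm [3].

Without its optional auxiliary set, the method of [1] is

$$x^{k+1}=x^k-\gamma\nabla p(x^k),\qquad p(x)=\tfrac12\sum_i\alpha_i\operatorname{dist}(x,C_i)^2+\tfrac12\sum_j\beta_j\operatorname{dist}(Ax,Q_j)^2.\tag{1.2}$$

The simultaneous CQ algorithm [4] is

$$x^{k+1}=\sum_i\alpha_iP_{C_i}\big(x^k-F(x^k)\big),\qquad F=\gamma\sum_j\beta_jA^T(I-P_{Q_j})A.\tag{1.3}$$

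Dang and Xue [5] use the right side of (1.3) as a trial point $y^k$. They then set $x^{k+1}=x^k-t_kd^k$ with the non-gradient direction $d^k=x^k-y^k+F(y^k)-F(x^k)$, replacing the sets by subgradient half-spaces throughout. Their convergence theorem applies when $0<\gamma<1/\rho(A^TA)$ and $t_k=t\in(0,2)$. For $t=1$ the step has the form of Tseng's method [6].

We ask how far this theorem can be strengthened when all constraints are linear. Standard arguments give linear convergence and Hölder dependence of the limit on $x^0$ (Proposition 3.1). Methods (1.2) and (1.3) with short steps do better: the limit is nonexpansive in $x^0$, and each step asymptotically multiplies the error by a scalar from a finite list (Proposition 3.2). One might expect the same of the Dang–Xue algorithm, because its iteration matrix is symmetric once the violated constraints settle. We prove the following for **every** $\gamma\in(0,1)$ and $t\in(0,2)$, with $A=I$ and finitely many half-spaces chosen according to $\gamma$ and $t$.

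- The normalized error can approximately follow any continuous vector field on a compact set, even under strict feasibility (Theorem 3.1).
- The Hölder exponent of the limit can be arbitrarily small for consistent problems in dimension 10 (Theorem 3.2).
- On a strictly feasible problem in dimension 11, the error can move chaotically and have no asymptotic rate (Theorem 4.1).

Liang, Fadili and Peyré [7] proved constraint identification for forward–backward methods under nondegeneracy. Spiralling gradient curves of convex functions were built in [8], and chaos caused by adaptive step sizes was studied in [9]. In our examples the steps are constant and the data are polyhedral.

Concerning stability, the extragradient operator need not be co-coercive [10], and [11] gives upper bounds on its sensitivity to initialization. The closest lower bound that we know is due to Attia and Koren [12], who proved exponential instability of Nesterov's method. We borrow their idea of realizing a sequence of Hessians whose iteration matrices have an expanding product. Their function depends on the size of the perturbation, whereas one finite system in Theorem 3.2 works at arbitrarily small scales. Theorem 3.1 uses the gradient dynamics of a two-player game, in the spirit of universality results for learning in games [13].

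Section 2 collects the tools. Section 3 analyzes the algorithm and gives the two main constructions. Section 4 contains the chaotic example, and Section 5 concludes.

## 2 Preliminaries

We call (1.1) *linear* if every $C_i$ and $Q_j$ is a half-space described by an affine function. It is *consistent* if $\Gamma\neq\emptyset$, and *strictly feasible* if some point satisfies all the inequalities strictly. All weights are positive, and outside (1.2) we assume $\sum\alpha_i=\sum\beta_j=1$. Put

$$K=\sum_i\alpha_i(I-P_{C_i}).$$

If $\gamma\rho(A^TA)<1$, then $F$ and $K$ are co-coercive with modulus 1, and $F$ is $\gamma\rho(A^TA)$-Lipschitz; see [5]. In particular, $F$, $K$, $I-F$ and $I-K$ are nonexpansive.

**Lemma 2.1** (Hoffman [14]). *For a consistent linear problem there is $c>0$ such that, for all $y$,*

$$\Delta(y):=\sum_i\alpha_i\operatorname{dist}(y,C_i)^2+\gamma\sum_j\beta_j\operatorname{dist}(Ay,Q_j)^2\ \ge\ c\operatorname{dist}(y,\Gamma)^2.$$

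**Definition 2.1.** The *hinge* with normal $a$ is the map $H_a(x)=\langle a,x\rangle_+a$, the gradient of $\frac12\langle a,x\rangle_+^2$. The linear span of all hinges is denoted by $\mathcal H$.

Members of $\mathcal H$ are Lipschitz and homogeneous. Throughout, homogeneity refers to positive scalars. We have

$$cH_a=H_{\sqrt c\,a}\quad(c\ge0),\qquad H_a+H_{-a}=aa^T.\tag{2.1}$$

Thus $\mathcal H$ consists of the maps $M+\sum_jH_{a_j}$ with $M$ a symmetric matrix. Let $\mathcal H_c$ be the set of maps that have such a representation with $M$ positive definite and $2\operatorname{tr}M+\sum\|a_j\|^2<c$.

**Lemma 2.2.** *Each $V\in\mathcal H_c$ is a sum of hinges whose normals have total squared norm less than $c$. If $\mathcal V\subset\mathcal H$ is a finite-dimensional subspace, then $V+V'\in\mathcal H_c$ for all sufficiently small $V'\in\mathcal V$.*

*Proof.* If $b_i$ are the columns of $M^{1/2}$, then $M=\sum(H_{b_i}+H_{-b_i})$. This gives the first claim. For the second, write $V'=\sum c_jH_{a'_j}$ with fixed normals and small coefficients. By (2.1), a term with $c_j<0$ equals $|c_j|H_{-a_j'}+c_ja_j'a_j'^T$. So $M$ and the total squared norm of the normals change only slightly. □

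Part (a) of the next lemma is a homogeneous form of classical ridge approximation [15].

**Lemma 2.3.** *Let $\mathbb H$ be the open half-space where the first coordinate is positive.*

*(a) If $\phi$ is smooth and homogeneous of degree 2 on $\mathbb H$, then on each compact subset of $\mathbb H$ the field $\nabla\phi$ is a uniform limit of members of $\mathcal H$.*

*(b) Let $p_1,\dots,p_n\in\mathbb H$ lie on distinct rays. There is a subspace $\mathcal V\subset\mathcal H$ on which $V\mapsto(V(p_1),\dots,V(p_n))$ is a bijection onto $(\mathbb R^N)^n$. It remains a bijection, with uniformly bounded inverse, when the points move slightly.*

*Proof.* Write $x=x_1(1,\xi)$ and $\phi(x)=x_1^2\varphi(\xi)$. Then

$$\nabla\phi(x)=x_1\big(2\varphi(\xi)-\langle\xi,\nabla\varphi(\xi)\rangle,\ \nabla\varphi(\xi)\big).\tag{2.2}$$

For (a), it suffices to approximate $\varphi$ in $C^1$ on a ball by combinations of functions $(\langle a,\xi\rangle-b)_+^2$. Polynomials are dense in $C^1$ and are spanned by powers of linear forms. So we need only treat a polynomial $q(s)$ on an interval $[-R,R]$. By Taylor's formula, $q$ is a quadratic plus $\frac12\int_{-R}^Rq'''(b)(s-b)_+^2\,db$. Riemann sums for this integral converge in $C^1$. The quadratic is a combination of three functions $(s-b)_+^2$ with $b<-R$.

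For (b), the values and gradients of $\varphi$ at distinct points can be prescribed freely. By (2.2), so can the vectors $\nabla\phi(p_i)$. By (a), evaluation on $\mathcal H$ has dense range in a finite-dimensional space, so it is onto. Restrict it to a subspace on which it is bijective. Its matrix depends continuously on the points. □

## 3 The algorithm and the limits of its convergence

### 3.1 The algorithm on linear problems

For a linear problem, the subgradient half-spaces of [5] are the sets themselves. The algorithm therefore reads as follows.

**Algorithm 3.1** [5]. Fix $0<\gamma<1/\rho(A^TA)$ and $t\in(0,2)$. Iterate $x^{k+1}=Tx^k$, where

$$z=x-F(x),\qquad y=z-K(z),\qquad d=z-y+F(y)=K(z)+F(y),\qquad Tx=x-td.\tag{3.1}$$

We write $\Pi x=\lim_kT^kx$. The first proposition combines the Fejér estimate of [5] with Lemma 2.1 in the usual way [16].

**Proposition 3.1.** *For a consistent linear problem, $\Pi x\in\Gamma$ exists for every $x$, and there is $q\in(0,1)$ such that $\|T^kx-\Pi x\|\le2q^k\operatorname{dist}(x,\Gamma)$. The map $\Pi$ is Hölder continuous on bounded sets.*

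*Proof.* Let $w\in\Gamma$ and $e=F(x)-F(y)$, so that $x-y=d+e$. Co-coercivity gives $\langle d,e\rangle\ge0$. The Lipschitz bound gives $\|x-y\|\le\|d\|/(1-\gamma\rho(A^TA))$. The projection inequality yields

$$\langle F(y),y-w\rangle\ge\gamma\sum_j\beta_j\operatorname{dist}(Ay,Q_j)^2,$$

$$\langle K(z),y-w\rangle\ge\sum_i\alpha_i\|z-P_{C_i}z\|^2-\|z-y\|^2=\sum_i\alpha_i\|y-P_{C_i}z\|^2.$$

Hence $\langle d,x-w\rangle\ge\|d\|^2+\Delta(y)$, and

$$\|Tx-w\|^2\le\|x-w\|^2-t(2-t)\|d\|^2-2t\Delta(y).\tag{3.2}$$

By Lemma 2.1 and the bound on $\|x-y\|$, we get $\operatorname{dist}(Tx,\Gamma)\le q\operatorname{dist}(x,\Gamma)$ for some $q\in(0,1)$. Also, (3.2) gives $\|x^j-x^k\|\le2\operatorname{dist}(x^k,\Gamma)$ for $j\ge k$. This proves the first assertion.

The map $T$ is 5-Lipschitz. On a bounded set, therefore, $\|\Pi x-\Pi x'\|\le5^k\|x-x'\|+Cq^k$ for all $k$. Balancing the two terms gives the exponent $\log(1/q)/\log(5/q)$. □

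The older methods are more regular. The proof adapts the monotonicity argument for the nonlinear power method [17].

**Proposition 3.2.** *On a consistent linear problem, run (1.3) with $0<\gamma<1/\rho(A^TA)$, or (1.2) with $0<\gamma<1/\operatorname{Lip}(\nabla p)$. The limit $x^\infty$ is a nonexpansive function of $x^0$. Each orbit either reaches $x^\infty$ or satisfies*

$$x^{k+1}-x^\infty=\nu(x^k-x^\infty)+o(\|x^k-x^\infty\|),$$

*where $\nu>0$ belongs to a finite set independent of $x^0$. In particular, $\lim\|x^k-x^\infty\|^{1/k}$ exists.*

*Proof.* Both methods converge to a solution [1, 4]. Both iterate the nonexpansive map $(I-K)(I-F)$, where for (1.2) we read $F=\gamma\nabla p$ and $K=0$. This gives the first claim.

Translate $x^\infty$ to $0$, and drop the terms of the constraints that are slack there. This does not affect the tail of the orbit. Now $I-F=\nabla\varphi_1$ and $I-K=\nabla\varphi_2$. Both functions are nonnegative, convex and homogeneous of degree 2, and $\varphi_1$ is strongly convex.

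For such a function, convexity and Euler's identity give $s\langle\nabla\varphi(a),b\rangle\le\varphi(a)+s^2\varphi(b)$ for all $s>0$. Hence $\langle\nabla\varphi(a),b\rangle\le2\sqrt{\varphi(a)\varphi(b)}$. Put $z^k=\nabla\varphi_1(x^k)$, $a_k=\varphi_1(x^k)$ and $b_k=\varphi_2(z^k)$. Since $x^{k+1}=\nabla\varphi_2(z^k)$,

$$2b_k=\langle z^k,x^{k+1}\rangle\le2\sqrt{a_ka_{k+1}},\qquad 2a_{k+1}=\langle x^{k+1},z^{k+1}\rangle\le2\sqrt{b_kb_{k+1}}.$$

If the orbit never reaches $0$, the sequence $a_k,b_k,a_{k+1},\dots$ is positive and log-convex, and it tends to zero. Its consecutive ratios therefore increase to some $\nu\in(0,1]$. Strong convexity at the point $\nu x^k$ gives

$$c\|x^{k+1}-\nu x^k\|^2\le a_{k+1}-2\nu b_k+\nu^2a_k=o(a_k)=o(\|x^k\|^2).$$

Passing to a cluster point of $x^k/\|x^k\|$ shows that $\nu$ is an eigenvalue of one of the finitely many linear pieces of the iteration. □

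Say that an orbit of Algorithm 3.1 *identifies its constraints* if, for large $k$, the points $z^k$ violate exactly one fixed family of the $C_i$, and $Ax^k$ and $Ay^k$ both violate exactly one fixed family of the $Q_j$. In that case $I-F$ and $I-K$ act on the errors as symmetric matrices $G$ and $S$. Each step then multiplies the error by the symmetric matrix

$$I-t(G-GSG).\tag{3.3}$$

Our constructions avoid this symmetry by keeping $x^k$ and $y^k$ in disjoint cones.

### 3.2 Arbitrary motion of the normalized error

From now on $A=I$, $\gamma\in(0,1)$ and $t\in(0,2)$. Call a pair $F=\sum H_{a_j}$, $K=\sum H_{b_i}$ *admissible* if the normals are nonzero, $\sum\|a_j\|^2<\gamma$ and $\sum\|b_i\|^2<1$. Such a pair defines a homogeneous map $T$ by (3.1).

**Lemma 3.1.** *For every admissible pair there is a consistent linear problem on which Algorithm 3.1, started in the unit ball, iterates this map $T$. The problem is strictly feasible if some vector has positive inner product with all the normals.*

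*Proof.* Take $Q_j=\{\langle a_j,x\rangle\le0\}$ with $\beta_j=\|a_j\|^2/\gamma$, and $C_i=\{\langle b_i,x\rangle\le0\}$ with $\alpha_i=\|b_i\|^2$. In each family, give the remaining weight to the half-space $\{x_1\le1\}$. Since $0\in\Gamma$, we have $\|y\|\le\|z\|\le\|x\|$, and $\|Tx\|\le\|x\|$ by (3.2). So the extra half-space is never violated. A small negative multiple of the given vector is strictly feasible. □

We may thus work with admissible pairs, and scale starting points into the unit ball at the end.

Both constructions perturb the same diagonal system. For $0<h<1/20$ and $i=1,2$, put

$$\mu=3h,\qquad\lambda=1-t\mu,\qquad g_i=1-ih,\qquad\delta_i=1-\mu/g_i,\qquad s_i=\delta_i/g_i.$$

The numbers $\lambda,g_i,\delta_i,s_i$ lie in $(1/2,1)$ and tend to 1 as $h\to0$. On $\mathbb R^n\times\mathbb R^n$, define

$$G=\operatorname{diag}(g_1I,g_2I),\qquad S=\operatorname{diag}(s_1I,s_2I),\qquad D=SG=\operatorname{diag}(\delta_1I,\delta_2I).$$

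Then

$$G(I-D)=\mu I,\qquad\delta_1>\delta_2.\tag{3.4}$$

So for $F=I-G$ and $K=I-S$ we have $Tx=\lambda x$, although $y=Dx$ need not be parallel to $x$.

Write the points of $\mathbb R^{2m+3}$ as $x=(u,v,\omega)$, with $u=(u_0,\dots,u_m)$, $v=(v_0,\dots,v_m)$ and $\omega\in\mathbb R$. For $u_0>0$ put $\xi(x)=(u_1,\dots,u_m)/u_0$. This depends only on the direction of $x$.

**Theorem 3.1.** *Let $\gamma\in(0,1)$, $t\in(0,2)$ and $\eta>0$. Let $B\subset(0,\infty)^m$ be compact, and let $X:B\to\mathbb R^m$ and $f:B\to\mathbb R$ be continuous. There are an admissible pair on $\mathbb R^{2m+3}$ giving a strictly feasible problem, numbers $\lambda\in(0,1)$ and $\tau\in(0,\eta)$, and a cone*

$$\mathcal U=\{\|u-v\|<\varrho u_0,\ |\omega|<\varrho'u_0\},\qquad\varrho,\varrho'>0,$$

*with the following property. If $x\in\mathcal U$ and $\xi=\xi(x)\in B$, then $Tx\in\mathcal U$ and*

$$\|\xi(Tx)-\xi-\tau X(\xi)\|\le\eta\tau,\qquad\Big|\log\frac{u_0(Tx)}{\lambda u_0(x)}-\tau f(\xi)\Big|\le\eta\tau.\tag{3.5}$$

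*Every orbit in $\mathcal U$ along which $\xi$ stays in $B$ converges to $0$.*

*Proof.* Take $n=m+1$ and write $w=(u,v)$. Fix $h$ so that $\operatorname{tr}(I-G)<\gamma$ and $\operatorname{tr}(I-S)+2\mu<1$. After changing $X$ and $f$ by at most $\eta/2$ on $B$, we may assume that they are smooth on $\mathbb R^m$ with compact support. It remains to prove (3.5) with $\eta/2$.

*Step 1: a sum of gradients in two metrics.* For $u=u_0(1,\xi)$ with $u_0>0$, put

$$Y(u)=f(\xi)u+u_0(0,X(\xi)).$$

The derivative of $Y$ is a bounded function of $\xi$, so $Y$ has a Lipschitz constant $L$. Let $\kappa=L+\sup|f|+2$, and define

$$U=\langle u,Y(v)\rangle-\tfrac\kappa2\|u-v\|^2,\qquad V=\langle v,Y(u)\rangle-\tfrac\kappa2\|u-v\|^2,$$

$$W=(\nabla_uU,\nabla_vV)=\big(Y(v)+\kappa(v-u),\ Y(u)+\kappa(u-v)\big).$$

Since $\delta_1\ne\delta_2$, we can solve $\Psi+\Phi/\delta_1=-U$ and $\Psi+\Phi/\delta_2=-V$. The functions $\Phi,\Psi$ are smooth and homogeneous of degree 2 on $\{u_0,v_0>0\}$, and

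$$D^{-1}\nabla\Phi+\nabla\Psi=-W.\tag{3.6}$$

*Step 2: approximation by hinges.* Let $\Sigma=\{w:u_0=1,\ \xi\in B,\ \|u-v\|\le\varrho\}$. Choose $\varrho>0$ so small that:

- $\Sigma$ lies in the open positive orthant;
- the ranges of $v_0/u_0$ on $\Sigma$ and on $D\Sigma$ are disjoint;
- $(1+\max_B\|\xi\|)(L+\kappa+1)\varrho\le\min\{1,\eta/4\}$.

Multiplying by cutoff functions of $v_0/u_0$, we obtain smooth functions $\phi,\psi$ on $\{u_0>0\}$, homogeneous of degree 2, with

$$\phi=0\text{ near }\Sigma,\qquad\phi=\Phi\circ D^{-1}\text{ near }D\Sigma,\qquad\psi=\Psi\circ G^{-1}\text{ near }G\Sigma.$$

For fields $F_1,K_1$ define

$$E(w)=F_1(Dw)+GK_1(Gw)-(I-D)F_1(w).$$

If $F_1=\nabla\phi$ and $K_1=\nabla\psi$, then $E=-W$ on $\Sigma$ by (3.6). By Lemma 2.3(a), we can therefore choose

$$F_1=M_1+\sum_jH_{a_j},\qquad K_1=M_2+\sum_jH_{a_j'},$$

with $M_1,M_2$ symmetric, such that

$$\|E+W\|\le\varrho/2\quad\text{on }\Sigma.\tag{3.7}$$

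*Step 3: a strictly feasible system.* Let $\mathbf 1\in\mathbb R^{2n}$ be the all-ones vector. Fix $\chi>0$ with $2\mu\chi^2<1-s_1$. Then fix $c$ so large that all the vectors $(a_j,c)$ and $(a_j',c)$ have positive inner product with $(\mathbf 1,\chi)$.

For small $\varepsilon>0$, let $b_i$ be the columns of $(I-G+\varepsilon M_1)^{1/2}$, and let $b_i'$ be those of $(I-S+\varepsilon M_2)^{1/2}$. Define $F$ and $K$ as the sums of the hinges with the following normals.

| | Large normals | Small normals |
|---|---|---|
| $F$ | $(b_i,0)$ for all $i$ | $\sqrt\varepsilon\,(a_j,c)$ |
| $K$ | $(b_1'/\sqrt2,\pm\sqrt\mu)$, and $(b_i',0)$ for $i\ge2$ | $\sqrt\varepsilon\,(a_j',c)$ |

As $\varepsilon\to0$, the total squared norms tend to $\operatorname{tr}(I-G)$ and $\operatorname{tr}(I-S)+2\mu$. So the pair is admissible for small $\varepsilon$. The vectors $b_i,b_i'$ tend to positive multiples of the coordinate vectors. Hence all normals have positive inner product with $(\mathbf 1,\chi)$, and the problem is strictly feasible.

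For the same reason, the large normals have positive inner product with every point of a fixed bounded neighborhood of $(\Sigma\cup G\Sigma\cup D\Sigma)\times\{0\}$. Their hinges are linear there, so on this neighborhood

$$F(w,\omega)=\big((I-G)w+\varepsilon F_1(w)+O(\varepsilon|\omega|),\ O(\varepsilon)\big),$$

$$K(w,\omega)=\big((I-S)w+\varepsilon K_1(w)+O(\varepsilon|\omega|),\ 2\mu\omega+O(\varepsilon)\big).$$

*Step 4: one iteration.* Put $\varrho'=\sqrt\varepsilon$ and $\tau=t\varepsilon/\lambda$. By homogeneity we may assume $w\in\Sigma$ and $|\omega|<\sqrt\varepsilon$. For small $\varepsilon$, the points $x,z,y$ all lie in the neighborhood above. Up to uniform errors $O(\varepsilon^{3/2})$, the $w$-components in (3.1) are

$$z_w=Gw-\varepsilon F_1(w),\qquad y_w=Dw-\varepsilon SF_1(w)-\varepsilon K_1(Gw),$$

$$d_w=z_w-Gy_w+\varepsilon F_1(Dw)=\mu w+\varepsilon E(w).$$

The last equality uses (3.4). Write $Tx=(u^+,v^+,\omega^+)$. By (3.7), for small $\varepsilon$,

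$$(u^+,v^+)=\lambda\big(w+\tau(W(w)+e)\big),\quad\|e\|\le\varrho,\qquad\omega^+=(1-2t\mu)\omega+O(\varepsilon).$$

In particular,

$$u^+=\lambda\big(u+\tau(Y(u)+e')\big),\qquad\|e'\|\le(L+\kappa+1)\varrho\le1.\tag{3.8}$$

Thus $u_0^+\ge\lambda(1-\tau(\sup|f|+1))$. If $2\kappa\tau\le1$, then

$$\|u^+-v^+\|\le\lambda\varrho\big(1-\tau(2\kappa-L-2)\big)<\varrho u_0^+.$$

Since $0<1-2t\mu<\lambda$, we also have $|\omega^+|<\sqrt\varepsilon\,u_0^+$ for small $\varepsilon$. Hence $Tx\in\mathcal U$.

Finally, write $e'=(e_0',e'')$. Formula (3.8) gives

$$\xi(Tx)=\xi+\tau\big(X(\xi)+e''-e_0'\xi\big)+O(\tau^2),\qquad\log(u_0^+/\lambda)=\tau\big(f(\xi)+e_0'\big)+O(\tau^2).$$

By the choice of $\varrho$, these imply (3.5) with $\eta/2$ once $\varepsilon$ is small. We may also assume that $\tau<\eta$ and $u_0^+\le(1+\lambda)/2$. The ratio $\|x\|/u_0$ is bounded on $\{x\in\mathcal U:\xi(x)\in B\}$, so the last assertion follows. □

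### 3.3 Arbitrarily small Hölder exponents

**Theorem 3.2.** *Let $\gamma\in(0,1)$, $t\in(0,2)$ and $\theta>0$. There are a consistent linear problem in $\mathbb R^{10}$ with $A=I$ and a point $x$ such that*

$$\limsup_{x'\to x}\frac{\|\Pi x'-\Pi x\|}{\|x'-x\|^\theta}=\infty.$$

*Proof.* Use coordinates $(r,c,\sigma,\zeta,\omega)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^3\times\mathbb R^2\times\mathbb R$. A slowly decaying clock $(r,c)$ will drive three switches $\sigma$. The switches amplify $\zeta$, and $\omega$ records the result.

*Step 1: the switches.* Put $\kappa=\gamma/14$ and

$$p_1=(1,0),\qquad p_2=(1-\kappa/2,-\kappa/2),\qquad p_3=(1,1).$$

Let $F_{\rm sw}$ be the sum of the six hinges in $(\sigma,\zeta)$ with normals $\sqrt{\kappa/2}\,(e_i,\pm p_i)$, where $e_i$ are the coordinate vectors of $\mathbb R^3$. Their total squared norm is at most $7\kappa=\gamma/2$. Whenever $2\|\zeta\|\le\min_i|\sigma_i|$,

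$$F_{\rm sw}(\sigma,\zeta)=(\kappa\sigma_+,\ E_\sigma\zeta),\qquad E_\sigma=\kappa\sum_{\sigma_i>0}p_ip_i^T.\tag{3.9}$$

With $\tilde p=(1-\kappa,-\kappa)$, define

$$J_0=I-t\kappa p_2p_2^T,\qquad J_1=I-t\kappa p_1p_1^T(I-\kappa p_3p_3^T)=I-t\kappa p_1\tilde p^T.$$

Both matrices have norm at most 2. Moreover,

$$I-J_0J_1=t\kappa\big[p_1\tilde p^T+p_2(p_2-t\kappa\langle p_1,p_2\rangle\tilde p)^T\big],$$

so

$$\det(I-J_1J_0)=\det(I-J_0J_1)=t^2\kappa^2\det(p_1,p_2)\det(\tilde p,p_2)=-t^2\kappa^4/4<0.$$

Hence $J_1J_0\zeta_*=\Lambda^2\zeta_*$ for some unit vector $\zeta_*$ and some $\Lambda>1$. The number $\Lambda$ depends only on $\gamma$ and $t$.

*Step 2: the clock.* Use the matrices $G,S,D$ with $n=1$. On the space $\mathbb R^7$ of the variables $(r,c,\sigma)$, put

$$F_0=\operatorname{diag}(I-G,I-G,hI),\qquad K_0=\operatorname{diag}(I-S,I-S,hI).$$

Fix $h$ so small that $F_0\in\mathcal H_{\gamma/2}$, $K_0\in\mathcal H_{1/2}$ and

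$$\theta_0:=\frac{\log(1/\lambda)}{\log(\Lambda/\lambda)}<\theta.$$

Let $\mathbf 1=(1,1)$. By (3.4) there is a linear form $\ell$ with $\ell(\mathbf 1)<0<\ell(D\mathbf 1)$. For $a\in\mathbb R^2$, consider the function

$$\tfrac14\Big[(\ell(r)+\langle a,c\rangle)_+^2+(\ell(r)-\langle a,c\rangle)_+^2-2\ell(r)_+^2\Big].$$

It vanishes near $(r,c)=(\mathbf 1,0)$ and equals $\frac12\langle a,c\rangle^2$ near $(D\mathbf 1,0)$. Take linear combinations of its gradients for $a=(1,0),(0,1),(1,1)$. For each symmetric $2\times2$ matrix $M_1$, this gives a field $V_{M_1}\in\mathcal H$, linear in $M_1$, that vanishes near the first point and equals $(0,M_1c,0)$ near the second.

For small symmetric $M_1,M_2$, put

$$F_1=F_0+V_{M_1},\qquad K_1(r,c,\sigma)=K_0(r,c,\sigma)+(0,M_2c,0).$$

By Lemma 2.2 these lie in $\mathcal H_{\gamma/2}$ and $\mathcal H_{1/2}$. Apply (3.1) with $F_1,K_1$ at $x=(\mathbf 1,c,0)$ for small $c$. We get

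$$z=(G\mathbf 1,Gc,0),\qquad y=(D\mathbf 1,(S-M_2)Gc,0),\qquad d=(\mu\mathbf 1,Mc,0),$$

where $M=(I-(G-M_1)(S-M_2))G$.

At $M_1=M_2=0$ we have $M=\mu I$, and the derivative of $M$ is $(M_1,M_2)\mapsto M_1D+GM_2G$. The second term gives every symmetric matrix. The first gives a nonsymmetric one, because $\delta_1\neq\delta_2$. So the derivative is onto the space of all $2\times2$ matrices.

By the submersion theorem, for a sufficiently large even integer $P$ we can choose small $M_1,M_2$ with

$$I-tM=\lambda R,\qquad R=\text{rotation by }2\pi/P,$$

and with $S-M_2$ invertible. Fix these choices and a small $c^0\neq0$, and put $c^k=R^kc^0$.

*Step 3: driving the switches.* Set

$$\sigma^k=(-1,-1,-1),\quad\tilde\sigma^k=(-1,1,-1)\qquad(k\text{ even}),$$

$$\sigma^k=(-1,-1,1),\quad\tilde\sigma^k=(1,-1,-1)\qquad(k\text{ odd}).$$

For $\varepsilon\ge0$, define $P$-periodic sequences in $\mathbb R^7$ by

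$$\bar x^k=(\mathbf 1,c^k,\varepsilon\sigma^k),\qquad\bar z^k=(G\mathbf 1,Gc^k,0),\qquad\bar y^k=(D\mathbf 1,(S-M_2)Gc^k,\varepsilon\tilde\sigma^k).$$

We seek fields $F_2,K_2$ such that

$$\begin{aligned}
F_2(\bar x^k)+(0,0,\kappa\varepsilon\sigma^k_+)&=\bar x^k-\bar z^k,\\
K_2(\bar z^k)&=\bar z^k-\bar y^k,\\
F_2(\bar y^k)+(0,0,\kappa\varepsilon\tilde\sigma^k_+)&=(\bar x^k-\lambda\bar x^{k+1})/t-\bar z^k+\bar y^k.
\end{aligned}\tag{3.10}$$

At $\varepsilon=0$, the fields $F_1,K_1$ solve these equations by Step 2. Their defects for $\varepsilon>0$ are therefore $O(\varepsilon)$.

At $\varepsilon=0$, the $2P$ points $\bar x^k,\bar y^k$ with $0\le k<P$ lie on distinct rays in $\{r_1>0\}$. So do the $P$ points $\bar z^k$. By Lemma 2.3(b), corrections of size $O(\varepsilon)$ from fixed finite-dimensional subspaces of $\mathcal H$ remove the defects. By Lemma 2.2, we can fix $\varepsilon>0$ so that the corrected fields satisfy $F_2\in\mathcal H_{\gamma/2}$ and $K_2\in\mathcal H_{1/2}$.

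*Step 4: recording the perturbation.* Let $b\in\mathbb R^{10}$ have $\|b\|^2=1/2$, with $\langle b,x\rangle$ a positive multiple of

$$\omega+\langle\zeta_*,\zeta\rangle-\frac{\varepsilon r_1}{32g_1}.$$

Extend the previous fields by zero in the coordinates that they do not involve. Then $F=F_2+F_{\rm sw}$ and $K=K_2+H_b$ form an admissible pair, by Lemma 2.2.

Suppose that $x^k=\lambda^k(\bar x^k,\zeta^k,0)$ with $\|\zeta^k\|\le\varepsilon/2$. By (3.9) and (3.10),

$$z^k=\lambda^k(\bar z^k,\hat\zeta^k,0),\qquad\hat\zeta^k=(I-E_{\sigma^k})\zeta^k.$$

Here $\|\hat\zeta^k\|\le\|\zeta^k\|$, and $\hat\zeta^k=\zeta^k$ for even $k$. We have $H_b(z^k)=0$ exactly when $\langle\zeta_*,\hat\zeta^k\rangle\le\varepsilon/32$. In that case $y^k=\lambda^k(\bar y^k,\hat\zeta^k,0)$, and

$$x^{k+1}=\lambda^{k+1}(\bar x^{k+1},\zeta^{k+1},0),\qquad\zeta^{k+1}=\lambda^{-1}J_{k\bmod2}\,\zeta^k,\qquad\|\zeta^{k+1}\|\le4\|\zeta^k\|.\tag{3.11}$$

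Put $x(s)=(\bar x^0,s\zeta_*,0)$ and $s_*=\varepsilon/128$. By (3.11), $\Pi x(0)=0$.

We claim that $\Pi x(s_*)\ne0$. Only $H_b$ changes $\omega$, and it strictly decreases $\omega$ whenever $H_b(z^k)\neq0$. So it suffices to rule out that $H_b(z^k)=0$ for all $k$. In that case, for even $k$, the relations $\zeta^k=s_*(\Lambda/\lambda)^k\zeta_*$ and $\|\zeta^k\|\le\varepsilon/2$ would force $\|\zeta^k\|\le\varepsilon/32$. Two applications of (3.11) would give the same relations at $k+2$. They hold at $k=0$, so they would hold for all even $k$. This is impossible, because $\Lambda>\lambda$.

Now start from $x(s^{(j)})$, where $s^{(j)}=s_*(\lambda/\Lambda)^{jP}$. For $k<jP$, induction gives $\|\zeta^k\|\le s_*$ at even $k$ and $\|\zeta^k\|\le4s_*=\varepsilon/32$ at odd $k$. Thus (3.11) applies throughout, and $T^{jP}x(s^{(j)})=\lambda^{jP}x(s_*)$. By homogeneity,

$$\|\Pi x(s^{(j)})-\Pi x(0)\|=\lambda^{jP}\|\Pi x(s_*)\|=\big(s^{(j)}/s_*\big)^{\theta_0}\|\Pi x(s_*)\|.$$

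Since $s^{(j)}\to0$ and $\theta_0<\theta$, Lemma 3.1 completes the proof. □

In particular, for every admissible $\gamma$ and $t$ there is a linear problem on which $T$ is not nonexpansive in any norm.

## 4 A chaotic example

We apply Theorem 3.1 to a vector field that iterates an interval map by alternately updating two registers. This device goes back to Branicky [18].

**Theorem 4.1.** *Let $\gamma\in(0,1)$ and $t\in(0,2)$. There are a strictly feasible linear problem in $\mathbb R^{11}$ with $A=I$ and a nonempty open set $\mathcal O$ of starting points, all with limit $0$, such that the following hold.*

*(a) No orbit from $\mathcal O$ has a limiting direction or identifies its constraints.*

*(b) The map $x\mapsto Tx/\|Tx\|$ has positive topological entropy on the closure of the normalized orbits from $\mathcal O$.*

*(c) For uncountably many $x^0\in\mathcal O$,*

$$\liminf_k\|x^k\|^{1/k}<\limsup_k\|x^k\|^{1/k}.$$

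*Along these orbits, the pattern of constraints violated by $x^k,z^k,y^k$ is not eventually periodic.*

*Proof.* On $\mathbb R^4$ use coordinates $(r,\vartheta,a,b)$, where $(r,\vartheta)$ are polar coordinates in a plane. Place their origin so that $B=\{|r-1|\le\frac12,\ |a|,|b|\le5\}$ lies in the open positive orthant. Let $f=b(\sin\vartheta)_+$, and let $X$ be the field

$$\dot r=1-r,\qquad\dot\vartheta=1,\qquad\dot a=3(\sin\vartheta)_+(3\cos\pi b-a),\qquad\dot b=3(-\sin\vartheta)_+(a-b).$$

Both $X$ and $f$ are Lipschitz near $B$. The sets

$$B_0=\{|r-1|\le\tfrac18,\ |a|,|b|\le3\},\qquad B_1=\{|r-1|\le\tfrac14,\ |a|,|b|\le4\}$$

are forward invariant under the flow.

Start the flow on the section $\mathcal S=B_1\cap\{\vartheta=0\}$, and write $b_0$ for the initial value of $b$. During the first half-turn, $b$ is constant and $a-3\cos\pi b_0$ is multiplied by $e^{-6}$. During the second, $a$ is constant and $b-a$ is multiplied by $e^{-6}$. After one turn, both $a$ and $b$ are within $15e^{-6}<0.1$ of $3\cos\pi b_0$, and $r-1$ has been multiplied by $e^{-2\pi}$. The return map thus sends $\mathcal S$ into its relative interior. The integral of $f$ over the turn is $2b_0$.

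Apply Theorem 3.1 with small $\eta$. Let $\mathcal O$ consist of the points $x\in\mathcal U$ with $\|x\|<1$ and $\xi(x)\in\operatorname{int}B_0$. Along an orbit, interpolate $\xi(x^k)$ and $\log(u_0(x^k)/\lambda^k)$ linearly between the times $s=k\tau$. Call the resulting curves $\xi(s)$ and $Z(s)$.

While the nodes stay in $B$, (3.5) and $\tau<\eta$ give

$$\xi'=X(\xi)+O(\eta),\qquad Z'=f(\xi)+O(\eta),$$

with absolute constants. By Gronwall's inequality, a curve starting in $B_1$ stays within $O(\eta)$ of the exact trajectory for 7 time units. In particular, it stays in $B$ for that long.

For small $\eta$, a curve from $B_0$ therefore reaches $\mathcal S$, and a curve from $\mathcal S$ returns to $\mathcal S$. By induction, every orbit from $\mathcal O$ has $\xi\in B$ forever, converges to $0$, and satisfies $\frac12\le\vartheta'\le2$. Its crossing times $s_n$ of $\mathcal S$ and the values $b_n=b(s_n)$ satisfy

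$$6\le s_{n+1}-s_n\le7,\qquad|b_{n+1}-3\cos\pi b_n|\le\tfrac12,\qquad|Z(s_{n+1})-Z(s_n)-2b_n|\le1.\tag{4.1}$$

Let $\mathcal K$ be the closure of the normalized orbits. On $\mathcal K$, both $u_0$ and $\|Tx\|$ are bounded away from zero. Hence $\xi$ and the normalized iteration are continuous on this compact invariant set.

*(a)* Over two iterations the angle increases by an amount in $[\tau,4\tau]$. So $x^{2k}/\|x^{2k}\|$ does not converge. If the orbit identified its constraints, its tail would be generated by the symmetric matrix (3.3). The spectral theorem would then make $x^{2k}/\|x^{2k}\|$ converge.

*Arbitrary itineraries.* Consider the segment of starting points $(u,u,0)\in\mathcal O$ with a fixed small $u_0$, with $r=1$ and $\vartheta=a=0$, and with $b_0\in I_0=[-2,2]$. Since $T$ is continuous and $\vartheta'\ge\frac12$, each $b_n$ is a continuous function of $b_0$.

Let signs $\epsilon_n\in\{-1,1\}$ be given. Suppose that $I_n$ is a compact interval with $b_n(I_n)\supseteq[-2,2]$. Choose a compact subinterval $I_{n+1}$ with $b_n(I_{n+1})=\epsilon_n[1,2]$. By (4.1), $b_{n+1}$ takes a value at most $-5/2$ and a value at least $5/2$ on $I_{n+1}$, so the construction continues. Any point of $\bigcap I_n$ satisfies

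$$\epsilon_nb_n\in[1,2]\quad\text{for all }n.\tag{4.2}$$

*(b)* Suppose that two normalized orbits from this segment stay within distance $\delta$ of each other for $k\le\lceil7n/\tau\rceil$. Their curves $\xi(s)$ and their lifted angles are then close on $[0,7n]$. Because $\vartheta'\ge\frac12$, so are their first $n$ crossing times. Thus, for a small $\delta>0$ independent of $n$, the values $b_0,\dots,b_{n-1}$ of the two orbits differ by less than 2.

By (4.2), there are consequently $2^n$ orbits that are pairwise $\delta$-separated within $\lceil7n/\tau\rceil$ steps. The entropy is at least $(\tau\log2)/7$.

*(c)* By (4.1) and (4.2), $1\le\epsilon_n(Z(s_{n+1})-Z(s_n))\le5$. Choose the signs in alternating blocks, with the length of each block divided by the total length of its predecessors tending to infinity. There are uncountably many such choices, and they give different starting points. For each of them,

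$$\liminf_{s\to\infty}Z(s)/s\le-\tfrac17,\qquad\limsup_{s\to\infty}Z(s)/s\ge\tfrac17.$$

Since $\|x^k\|$ is comparable to $u_0(x^k)=\lambda^ke^{Z(k\tau)}$,

$$\liminf_k\|x^k\|^{1/k}\le\lambda e^{-\tau/7}<\lambda e^{\tau/7}\le\limsup_k\|x^k\|^{1/k}.$$

If the pattern of violations were eventually periodic with period $P$, then $x^{k_0+jP}=M^jx^{k_0}$ for some $k_0$ and a fixed matrix $M$. By the Jordan form, $\|M^jx^{k_0}\|^{1/j}$ converges. As $\|x^k\|$ is nonincreasing, $\|x^k\|^{1/k}$ would converge too, a contradiction. □

## 5 Conclusion

For linear constraints and constant parameters, the theorem of Dang and Xue can be strengthened to linear convergence with a locally Hölder limit map. For no admissible choice of $\gamma$ and $t$ can it be strengthened to give constraint identification, a limiting direction, an asymptotic rate, or a Hölder exponent independent of the problem.

The examples use unequal weights and many hyperplanes through one point, and we have not estimated the number of constraints. The system of Theorem 3.2 is not strictly feasible. We leave open whether the same behavior can occur when the normals of the constraints that are tight at the limit are linearly independent.
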